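# One Shuffle Can Be Reused Many Times: Memory Lower Bounds for Multi-Epoch Learning under Random Reshuffling

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-pass memory lower bounds for learning assume that every pass reads the data in the same order, whereas training pipelines reshuffle before each epoch. We ask how much power reshuffling adds. We measure it by the *effective pass number*: the number of sequential passes over a once-shuffled dataset needed to imitate $K$ reshuffled epochs for every learner with $S$ bits of memory.

(1) The effective pass number of a large dataset is $K^2S^2$, up to logarithmic factors in $K$ and $S$. It does not grow with the dataset. Hence every fixed-order pass–memory lower bound for i.i.d. data survives reshuffling, up to a polynomial.

(2) Under strong label noise, no extra passes are needed. Learning a $d$-bit parity with label bias $\varepsilon$ from $K$ reshuffled epochs requires either $2^{\Omega(d)}$ samples or $\Omega(\min\{d^2/K,\ d/(\varepsilon K^{3/2})\})$ bits. To our knowledge, this is the first exponential sample lower bound against superlinear memory and polynomially many reshuffled epochs.

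## 1 Introduction

Some learning problems need far more memory than their answers occupy. Raz (2016) proved that learning a $d$-bit parity in one pass takes $\Omega(d^2)$ bits or exponentially many samples. Lower bounds followed for two passes (Garg et al., 2019), constantly many passes (Lyu et al., 2023), and recently any number of passes (*Parity Learning Beyond Constant Passes*, 2027).

These results assume one data order for all passes, and their proofs depend on it. In a fixed order, the two halves of the dataset exchange two memory states per pass. After reshuffling $N$ samples, they exchange about $N/2$. Allowing arbitrary orders leads to oblivious branching programs. For those, lower bounds that allow polynomial memory and polynomially many reads per input are a long-standing obstacle.

This leaves a basic question open: *do multi-pass memory lower bounds hold when the data are reshuffled in every epoch?*

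Our starting point is the analysis of multi-epoch SGD by Yan et al. (2025). Their epochs are dependent because they share a dataset. They replace each epoch's operator by its mean, call the result a *pseudo-expectation*, and control the error with high moments and Hölder's inequality.

We apply this strategy with the *order* as the shared object. If all epochs are built from one random order, their pseudo-expectation is exactly random reshuffling. Bounding the error therefore turns a reshuffling learner into a fixed-order learner. Yan et al. obtain a small error from a small learning rate. We obtain it from the memory bound.

**Our Contributions.**

1. In Section 4, we imitate $K$ reshuffled epochs by $O(K^2(S+\log K)^2)$ sequential passes, using no extra memory or samples. This transfers fixed-order lower bounds to reshuffling.
2. We show that no method of scheduling the passes does better by more than a factor $O(\log^2(KS))$.
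3. In Section 5, we give a second reduction, for noise-tolerant learners, that preserves the number of epochs. It yields the parity lower bound stated above.

## 2 Related Work

**Memory and Data Order.** Arguments that only count the bits extracted from each sample, as in Steinhardt et al. (2016), are insensitive to order. They stop working once $KS$ exceeds the length of a sample. Classical methods for arbitrary oblivious orders reach polylogarithmically many reads per input (Babai et al., 1992). Raz and Zhan (2020) and Dinur (2024) prove tradeoffs for sampling with replacement. Those bounds already hold for functions such as XOR, which a single reshuffled epoch computes.

**Shuffling and Recycling Randomness.** Splitting an ordered list into $a$ random piles mixes it only when $a$ is of order $N^{3/2}$ (Bayer and Diaconis, 1992). Our observer has forgotten most of the original order, so we can recycle it, in the spirit of Nisan and Zuckerman (1996). The analysis uses the decomposition into dense sources of Göös et al. (2016). It also uses a level inequality for global functions (Keevash et al., 2024; Keller et al., 2023), which we reprove in the form we need.

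**Comparison with Fixed-Order Parity Bounds.** *Parity Learning Beyond Constant Passes* (2027) establishes the tradeoff $S=\Theta(d+d^2/K)$ when each pass reads the same list in order. For noisy parity in one pass, Garg et al. (2021) prove a bound of $\Omega(d^2/\varepsilon)$ bits, since improved in *An Optimal Memory Lower Bound for Learning Parity with Noise* (2027). These theorems do not cover reshuffled epochs. We use the fixed-order tradeoff as an ingredient and make no claim to it.

## 3 Preliminaries

**Notations.** We write $[N]=\{1,\dots,N\}$ and use $c,C$ for positive absolute constants. Logarithms are base two, except in the divergence $\mathrm{KL}$. Total variation distance is $\mathrm{TV}$. Densities and $L^q$ norms refer to the uniform measure.

**Multi-Epoch Learners.** A learner with $S\ge1$ bits has at most $2^S$ states. At each step it receives an index $i$ and the sample $z_i$, and updates its state by an arbitrary rule that may depend on the step number. Its output is a function of its final state. It has free access to a random seed that is independent of the data and their order. This is the usual randomized branching-program model.

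Each epoch presents all $N$ samples once. A *fixed-order* learner sees the order $1,\dots,N$ in every epoch. A *reshuffling* learner sees independent uniform permutations, which are not announced in advance.

**Schedulers.** A *$P$-pass schedule* is a list of $K$ permutations of $[N]$ whose concatenation is a subsequence of $(1,\dots,N)$ repeated $P$ times. A *scheduler* is a distribution over schedules. To use it, we put the dataset in one uniformly random order and independently draw a schedule. We then scan the stored data $P$ times, forwarding the scheduled positions to the learner.

**Definition 3.1 (Effective Pass Number).** A scheduler is *$(S,\delta)$-faithful* if, for every dataset and every $S$-bit learner, the law of the final state is within total variation $\delta$ of its law under reshuffling. The effective pass number $P_\delta(K,S,N)$ is the least $P$ for which such a scheduler exists.

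This definition is modeled on the effective dataset size of Yan et al. (2025).

## 4 Reshuffling for General Learners

### 4.1 Main Results

**Theorem 4.1 (Imitating Reshuffling).** For all $K,S,N\ge1$ and $\delta\in(0,1)$,
$$P_\delta(K,S,N)\le C\,\delta^{-2}K^2\big(S+\log(K/\delta)\big)^2 .$$
The same scheduler works even if the memory bound is imposed only between epochs.

Both quadratic factors are necessary.

**Theorem 4.2 (Matching Lower Bound).** If $K\ge2$, $S\ge C\log K$ and $N\ge10^4K^2S^4$, then
$$P_{1/10}(K,S,N)\ge \frac{c\,K^2S^2}{\log^2(KS)} .$$

**Corollary 4.1 (Transfer of Lower Bounds).** Fix a learning or testing problem with $N$ i.i.d. samples. Suppose every fixed-order learner with $P$ passes, $S$ bits and success probability at least $u$ satisfies $PS\ge L$. Then every reshuffling learner with success probability at least $u+\delta$ satisfies
$$K^2S\big(S+\log(K/\delta)\big)^2\ge c\,\delta^2L .$$

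*Proof.* Give the stored samples indices according to a uniform permutation. The reindexed dataset is still i.i.d. and is independent of its storage order. Put this permutation and the schedule of Theorem 4.1 in the seed. The seed and the step number then determine which samples to forward, so the simulation needs only the learner's $S$ bits. ∎

**One Shuffle Can Be Reused Many Times.** The overhead depends on neither the number of samples nor their size. It therefore applies unchanged to exponentially large datasets. On i.i.d. data, reshuffling never gives a superpolynomial saving in the product of epochs and memory.

### 4.2 Proof Sketch

The full proofs are in Appendices A and B.

**Step 1: Split and Rotate.** Represent the stored order by independent uniform time stamps $T_i\in\mathbb Z_M$, with $M$ large. In each epoch, independently draw uniform pile labels $\ell_i\in[a]$ and uniform offsets $R_1,\d,R_a\in\mathbb Z_M$. Set
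$$Y_i=T_i+R_{\ell_i},$$
and present the samples in lexicographic order of $(\ell_i,Y_i)$. Each pile is a cyclic shift of a subsequence of the stored data, so it costs two passes.

**Step 2: Identify the Pseudo-Expectation.** Let $A_k(T)$ be the learner's transition matrix over epoch $k$, averaged over labels and offsets. The scheduler produces $\mathbb E[A_1(T)\cdots A_K(T)]$. Reshuffling produces $\mathbb EA_1(T)\cdots\mathbb EA_K(T)$.

**Step 3: Control One Epoch.** Conditioning on a typical memory state changes the density of $T$ by a factor of about $2^S$ at most. Rotation hides the stamp of any single sample. The leading effect that remains is that two remembered samples share a pile, which has probability about $S^2/a$.

**Lemma 4.1 (One Epoch).** Let $s\ge2$ be an integer, $\eta\in(0,1)$ and $a\ge24000s^2$. If $T$ has density at most $\eta2^s$, then there is a law $Q$ on $[a]^N\times\mathbb Z_M^N$ with
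$$\mathrm{TV}\big(\mathrm{Law}(\ell,Y),Q\big)\le\eta+\frac{s^2}{a},\qquad \mathrm{KL}(Q\,\|\,\mathrm{uniform})\le\frac{12000s^2}{a}.$$

**Step 4: Add the Errors.** Over $K$ epochs both errors add linearly. Thus $a\approx KS^2$ piles suffice, for a total of $2aK$ passes.

## 5 A Sharper Reduction for Noisy Labels

Theorem 4.1 gives nothing for parities: their answers already need $d$ bits, and $O(d)$ passes suffice to learn them. Label noise permits a more economical reduction.

**Problem Setup.** Inputs $x$ follow a known distribution, and a target $f$ with values in $\{0,1\}$ is drawn from a prior. Each label equals $f(x)$ with probability $(1+\varepsilon)/2$, independently. A sample keeps its label in all epochs. Success is any event determined by the target and the output.

For *parity learning*, $x$ and $w$ are uniform in $\mathbb F_2^d$, the target is $f(x)=\langle w,x\rangle$, and success means returning $w$.

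**Interpretation.** A noisy dataset consists of a hidden $\varepsilon$-fraction of clean samples and a remainder with random labels. A simulator can generate the remainder itself and shuffle it freely. Only the clean samples have to keep their order.

### 5.1 Results for General Concept Classes

**Theorem 5.1 (Removing Reshuffling).** Let $\alpha=52\varepsilon\sqrt K\le1$. Suppose a reshuffling learner with $K$ epochs and $S$ bits succeeds with probability $u$ on $N$ noisy samples. Then a fixed-order learner with the same $K$ and $S$ succeeds on $N$ noiseless samples with probability at least
$$u^{1+\alpha}\,2^{-\alpha KS}.$$

The proof, in Appendix C, compares an expectation with its pseudo-expectation through a reverse Hölder inequality across epochs.

### 5.2 Results for Parities

**Theorem 5.2 (Parity Learning under Reshuffling).** For all sufficiently large $d$, suppose
$$N\le2^{d/25},\qquad KS\le\frac{d^2}{40000},\qquad \varepsilon K^{3/2}S\le\frac d{5200}.$$
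Then every reshuffling learner recovers $w$ with probability at most $2^{-d/200}$.

**The Quadratic Threshold Survives.** For $\varepsilon\le d^{-3/2}$, learning needs $KS=\Omega(d^2)$ or exponentially many samples. For $\varepsilon=d^{-\beta}$ with any fixed $\beta>0$, the theorem excludes polynomially superlinear memory together with polynomially many epochs. For example, with $\varepsilon=d^{-1/2}$ and $2^{o(d)}$ samples, a learner with $O(d)$ bits needs $\Omega(d^{1/3})$ epochs.

## 6 Conclusion

We determined the cost of imitating reshuffling by sequential passes, and used it to carry memory lower bounds over to reshuffled training. Three questions remain.

(i) Theorem 5.2 gives no superlinear bound for noiseless parities or for constant $\varepsilon$. A learner can then remember a bit about every sample it needs, which defeats both of our reductions.

(ii) The dependence on $\varepsilon$ in Theorem 5.2 falls short of the $O(d^2/\varepsilon^2)$ bits that suffice to store enough samples.

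(iii) Theorem 4.2 concerns schedulers. A simulation that modifies the learner could be cheaper.

## A Proof of Theorem 4.1

**Additional Notations.** For a function $g$ on $\mathbb Z_M^N$, let $E_i$ average out coordinate $i$, and put $\Delta_A=\prod_{i\in A}(I-E_i)$. Write $g_A(t_A)=\mathbb E[g\mid T_A=t_A]$, with $T$ uniform. Let $g^{=r}$ be the sum of the Fourier terms whose frequency has exactly $r$ nonzero coordinates. The noise operator is $\mathcal N_\rho g=\sum_r\rho^rg^{=r}$.

### A.1 Step I: A Moment Inequality

**Lemma A.1.** Let $q\ge2$ and $\rho=(3q)^{-1/2}$. For every $h$ with values in a real Hilbert space,
$$\|\mathcal N_\rho h\|_q^q\le\sum_{A\subseteq[N]}q^{q|A|/2}\;\mathbb E_{t_A}\|\Delta_Ah(t_A,\cdot)\|_2^q .$$

*Proof.* The Hessian of $\|x\|^q$ has norm at most $q^2\|x\|^{q-2}$. So the remainder in the first-order Taylor expansion of $\|x+y\|^q$ is at most $\frac{q^2}2\|y\|^2(\|x\|+\|y\|)^{q-2}$. Splitting according to whether $\|y\|\le\|x\|/q$ bounds this by
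$$\tfrac32q^2\|x\|^{q-2}\|y\|^2+\big((q+1)\|y\|\big)^q.$$
Take $y=\rho Z$ with $\mathbb EZ=0$. Since $(q+1)\rho\le\sqrt q$, Bernoulli's inequality gives
$$\mathbb E\|x+\rho Z\|^q\le\big(\|x\|^2+\mathbb E\|Z\|^2\big)^{q/2}+q^{q/2}\,\mathbb E\|Z\|^q. \tag{1}$$

Now induct on $N$; the case $N=0$ is an equality. Let $\mathcal N'$ be the noise operator on the first $N-1$ coordinates $t'$. For fixed $t'$, apply (1) with $x=\mathcal N'E_Nh$ and $Z=\mathcal N'\Delta_Nh$.

The first resulting term is $\|\mathcal N'H(t')\|^q$, where $H(t')=h(t',\cdot)$ takes values in the Hilbert space $L^2$ of the last coordinate. The induction hypothesis for $H$ gives the sets $A$ not containing $N$. The hypothesis for $\Delta_Nh(\cdot,t_N)$, applied to the second term, gives the sets containing $N$. ∎

### A.2 Step II: A Level Inequality

Call $g\ge0$ *$s$-spread* if $g\le2^s$ and $g_A\le2^{|A|}$ for every $A$, including $A=\emptyset$.

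**Lemma A.2.** If $g$ is $s$-spread and $0\le r\le s$, then $\|g^{=r}\|_2^2\le(36s/r)^r$, where the right side is $1$ for $r=0$.

*Proof.* Induct on $r$. The case $r=0$ is immediate. If $r>s/2$, use $\|g\|_2^2\le2^s\le4^r$. Otherwise set $q=s/r\ge2$ and $h=g^{=r}$, and suppose that $\|h\|_2>(36q)^{r/2}$.

Fix $A$ with $|A|=j\in[r]$, and fix $t_A$. The function $\Delta_Ah(t_A,\cdot)$ is the degree $r-j$ part of
$$\sum_{B\subseteq A}(-1)^{|A\setminus B|}\Big(\prod_{i\in A\setminus B}E_i\,g\Big)(t_B,\cdot).$$
Up to sign, the summand for $B$ is $2^{|B|}$ times an $s$-spread function. By induction and $(r/(r-j))^{r-j}\le e^j$,
$$\|\Delta_Ah(t_A,\cdot)\|_2\le3^je^{j/2}(36q)^{(r-j)/2}\le q^{-j/2}\|h\|_2 .$$
The final bound is trivial for $j=0$ and $j>r$.

Apply it to $q-2$ of the $q$ factors in each term of Lemma A.1:
$$\rho^{rq}\|h\|_q^q\le\|h\|_2^{q-2}\sum_Aq^{|A|}\|\Delta_Ah\|_2^2=(1+q)^r\|h\|_2^q .$$
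Since $(1+q)^{1/q}\le\sqrt3$, this gives $\|h\|_q\le(9q)^{r/2}\|h\|_2$. Hölder's inequality, with $\mathbb Eg\le1$ and $g\le2^s$, now gives
$$\|h\|_2^2=\mathbb E[gh]\le2^{s/q}\|h\|_q\le(36q)^{r/2}\|h\|_2,$$
a contradiction. ∎

### A.3 Step III: Proof of Lemma 4.1

**Decomposition.** While the remaining probability mass of $T$ is at least $\eta$, normalize it to a density $g'\le2^s$. Choose $(F,t_F)$ maximizing $2^{-|F|}g'_F(t_F)$, and remove the piece $\{T_F=t_F\}$.

The maximum is at least one, so $|F|\le s$. By maximality, the density $g$ of $T_{F^c}$ on this piece is $s$-spread. The process ends with leftover mass below $\eta$.

Define $Q$ by replacing $Y$ with a fresh uniform vector in two cases: on the leftover mass, and when two members of the piece's set $F$ share a pile. This changes the law by at most $\eta+s^2/a$. By convexity of $\mathrm{KL}$ and $\mathrm{KL}\le\chi^2$, it suffices to bound the $\chi^2$ divergence for one piece.

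**Surviving Frequencies.** Fix labels $\ell$ that are distinct on $F$. Then $Y_F$ is uniform and determines the offsets of the piles meeting $F$. Given $Y_F$, the density of $Y_{F^c}$ is a translate of $g$ averaged over the other offsets.

Say that a frequency $\xi$ *survives* if its coordinates sum to zero on each pile not meeting $F$. The averaging keeps exactly these frequencies, so
$$\chi^2\le\sum_{\xi\ne0}|\hat g(\xi)|^2\,\Pr_\ell[\xi\text{ survives}]. \tag{2}$$

We use the following estimate. Mark $b$ piles and place $r\le a$ items independently. The probability that every item lands in a marked pile or shares its pile with another item is at most
$$\big(b/a+2\sqrt{r/a}\,\big)^r. \tag{3}$$
Indeed, choose the $j$ items that land in marked piles. At least half of the others must land in a pile occupied by an earlier one of them. This has probability at most $2^{r-j}(r/a)^{(r-j)/2}$. Multiplying by $\binom rj(b/a)^j$ and summing gives (3).

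Now let $\xi$ have support size $r$.

- If $r=1$, it survives with probability at most $s/a$.
- If $2\le r\le s$, mark the piles meeting $F$. By (3) and $a\ge s^2$, it survives with probability at most $(3\sqrt{r/a})^r$.
- If $r>s$, choose $s$ items of its support and condition on all other labels. Mark the piles meeting $F$, and the other piles whose partial sum is nonzero. Survival is impossible if there are more than $s$ of the latter. Otherwise (3), with $b\le2s$, bounds its probability by $(4\sqrt{s/a})^s$.

Substitute these bounds in (2). Lemma A.2 and $\|g\|_2^2\le2^s$ give
$$\chi^2\le\frac{36s^2}a+\sum_{r\ge2}\Big(\frac{108s}{\sqrt{2a}}\Big)^r+\big(8\sqrt{s/a}\big)^s\le\frac{(36+108^2+64)s^2}a\le\frac{12000s^2}a .\qquad∎$$

### A.4 Step IV: Combining the Epochs

Set
$$\eta=\frac{\delta}{8K},\qquad s=\lceil S+2\log(1/\eta)\rceil,\qquad a=\Big\lceil\frac{24000Ks^2}{\delta^2}\Big\rceil,\qquad M\ge\frac{8N^2}\delta.$$

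The scheduler draws $N$ independent uniform stamps and assigns them, in increasing order, to the storage positions. Because the storage order is uniform, the stamps indexed by sample are i.i.d. If they are distinct, the construction in Section 4.2 takes $2aK$ passes. Otherwise the scheduler uses the storage order in each epoch.

At a cost of $\delta/8$ in total variation, we may instead analyze the construction with ties broken by fresh randomness. Fix the dataset and the learner's seed. Let $v_k$ be the state after epoch $k$, and let $\mu_k$ be its law.

States with $\mu_{k-1}(v)<\eta2^{-S}$ have total probability at most $\eta$. Given any other state $v_{k-1}=v$, the density of $T$ is at most $2^S/\eta\le\eta2^s$. The labels and offsets of epoch $k$ are independent of $(T,v_{k-1})$, so Lemma 4.1 supplies a law $Q_{k,v}$. For the rare states, let $Q_{k,v}$ be uniform.

Let $B_k(v,\cdot)$ be the law of the next state when $(\ell,Y)\sim Q_{k,v}$. Then
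$$\mathrm{TV}(\mu_k,\mu_{k-1}B_k)\le2\eta+s^2/a .$$
Stochastic matrices contract total variation, so
$$\mathrm{TV}(\mu_K,\mu_0B_1\cdots B_K)\le K(2\eta+s^2/a)\le3\delta/8.$$

Uniform $(\ell,Y)$ gives a uniform order. Hence each row of $B_k$ has KL divergence at most $12000s^2/a$ from the corresponding row under reshuffling. By the chain rule and Pinsker's inequality, the two Markov chains differ in total variation by at most $\sqrt{6000Ks^2/a}\le\delta/2$.

The three errors sum to at most $\delta$, and $2aK$ is within the claimed bound. ∎

## B Proof of Theorem 4.2

Take $m=\lfloor cS/\log(KS)\rfloor\ge2$ and $B=100Km^2$. The learner ignores all but $B^2\le N$ designated indices. It divides the order in which they appear in each epoch into $B$ blocks of length $B$.

**The Test.** Pair consecutive epochs into $J=\lfloor K/2\rfloor\ge K/3$ trials. In the first epoch of a trial, the learner uses its seed to choose a uniform block and $m$ independent uniform positions in that block. It stores the indices found there. In the second epoch, it raises a permanent flag if two distinct stored indices appear in one block.

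This uses $O(m\log B)\le S$ bits when $c$ is small enough. Under reshuffling, the flag has probability at most $Jm^2/(2B)\le1/400$.

**Schedules with Few Passes.** Fix the storage order and any schedule with $P\le K^2m^2/2304$. Necessarily $P\ge K$. Cutting at pass and epoch boundaries splits the schedule into at most $2P$ increasing runs. Call a trial *good* if it contains at most $a:=12P/K$ runs. At least $\max\{1,K/6\}$ trials are good, and $a\le Km^2/192\le B$.

Fix a good trial. Call a pair of blocks, one from each epoch, *occupied* if they share an index. Let $b(r)$ be the number of blocks met by run $r$. Within either epoch, $\sum_rb(r)\le B+a\le2B$.

The indices common to a first-epoch run $r$ and a second-epoch run $r'$ appear in the same order in both. They therefore occupy at most $b(r)+b(r')$ pairs. Summing over $r$ and $r'$ gives at most $4aB$ occupied pairs. So at least half of the first-epoch blocks meet at most $8a$ second-epoch blocks.

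For such a block, the birthday bound shows that two of the $m$ draws fall in the same second-epoch block with probability at least
$$1-e^{-m(m-1)/(16a)}\ge1-e^{-6/K}.$$
Thus each good trial has a collision with probability at least $0.3\min\{1,6/K\}$.

The trials are independent given the schedule and storage order, so some trial has a collision with probability at least $1-e^{-0.3}>1/4$. The probability that any trial draws the same position twice is at most $1/400$. The flag therefore has probability above $0.24$, and no scheduler with this many passes is $(S,1/10)$-faithful. ∎

## C Proofs for Section 5

### C.1 A Reverse Hölder Inequality across Epochs

The next lemma is a multi-function form of reverse hypercontractivity. Mossel et al. (2013) treat the two-function case.

**Lemma C.1.** Let $\gamma_1,\dots,\gamma_N\in[0,1/2]$ and $26\sqrt K\max_i\gamma_i\le\alpha\le1$. Generate $T^{(1)},\dots,T^{(K)}\in[0,1]^N$ independently for each coordinate $i$, as follows. With probability $\gamma_i$, all $K$ values equal one uniform variable. Otherwise they are independent and uniform. Then, for bounded $f_k\ge0$,
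$$\mathbb E\prod_kf_k(T^{(k)})\ge\prod_k\|f_k\|_p,\qquad p=\frac1{1+\alpha}.$$

*Proof.* First let $N=1$, and normalize $\mathbb Ef_k=1$. Put $u_k=\sqrt{f_k}-1$, all evaluated at one uniform point. Let $H_k=\mathbb Eu_k^2$ and $H=\sum_kH_k$. Then $\mathbb Eu_k=-H_k/2$. We claim that, pointwise,
$$\prod_k(1+u_k)\ge1+\sum_ku_k-(4+2\sqrt K)\sum_ku_k^2 .$$
If $\sum_ku_k^2\le1/4$, this follows from $\ln(1+u)\ge u-u^2$ for $u\ge-1/2$. Otherwise the right side is nonpositive, by Cauchy–Schwarz.

Taking expectations and using $y^2\ge2y-1$ gives $\mathbb E\prod_kf_k\ge1-13\sqrt KH$ at a common point. The left side of the lemma is therefore at least
$$1-\gamma_1\min\{1,13\sqrt KH\}\ge e^{-26\gamma_1\sqrt KH}\ge e^{-\alpha H}.$$
On the other hand, interpolation gives
$$\|f_k\|_p\le\|f_k\|_1^{1-\alpha}\|f_k\|_{1/2}^\alpha=(1-H_k/2)^{2\alpha}\le e^{-\alpha H_k}.$$
This proves the case $N=1$.

For general $N$, condition on the first $N-1$ coordinates and apply this case to the last. Then apply the induction hypothesis to the functions $t'\mapsto\|f_k(t',\cdot)\|_p$. ∎

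### C.2 Proof of Theorem 5.1

**The Simulation.** Using its seed, the fixed-order learner chooses a set $I\subseteq[N]$ containing each index independently with probability $\varepsilon$.

- An index outside $I$ receives a simulated input, a uniform label, and an independent uniform stamp in each epoch.
- An index in $I$ receives one uniform stamp for all epochs. The real noiseless samples are assigned to these indices in increasing order of their stamps.

In each epoch, the simulator presents all samples in order of their stamps. The real samples always appear in storage order, so this takes one pass and no additional state.

**The Comparison.** The simulated dataset has exactly the noisy distribution. Condition on the target, this dataset, and the original learner's seed. The events $i\in I$ are then independent. Each has probability $2\varepsilon/(1+\varepsilon)$ if the label is correct, and zero otherwise. So the stamps satisfy the assumptions of Lemma C.1.

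Fix a sequence $\tau=(v_1,\dots,v_K)$ of end-of-epoch states. Let $f_k$ indicate that the stamps of epoch $k$ take the learner from $v_{k-1}$ to $v_k$. Under reshuffling, $\tau$ has probability $p_\tau=\prod_k\mathbb Ef_k$. In the simulation it has probability
$$\mathbb E\prod_kf_k\ge p_\tau^{1+\alpha}.$$

There are at most $2^{KS}$ successful sequences. By convexity, summing over them gives
$$\sum_\tau p_\tau^{1+\alpha}\ge2^{-\alpha KS}\Big(\sum_\tau p_\tau\Big)^{1+\alpha}.$$
Jensen's inequality removes the conditioning. ∎

### C.3 Proof of Theorem 5.2

We need the fixed-order tradeoff with an exponentially small success probability. Appendix D proves it in the following form.

**Proposition C.1.** For large $d$, a fixed-order learner with $KS\le d^2/40000$ and $N\le2^{d/25}$ noiseless samples recovers a parity with probability at most $2^{-d/50}$.

Let $u$ be the success probability of the reshuffling learner. If $S<d/2$, counting its possible outputs gives $u\le2^{-d/2}$. Otherwise $\alpha KS=52\varepsilon K^{3/2}S\le d/100$, which also implies $\alpha\le1$. Theorem 5.1 and Proposition C.1 give $u^2\,2^{-d/100}\le2^{-d/50}$, as required. ∎

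## D The Fixed-Order Ingredient: Proof of Proposition C.1

We include a proof to make the paper self-contained. It combines the subspace grouping and intersection potential of Raz (2016) with polynomial interpolation in the size of a hidden subspace (Koiran et al., 2005; Sherstov and Storozhenko, 2024).

Notation in this appendix is local. Set
$$n=d+1,\qquad \kappa=\lfloor n/20\rfloor,\qquad D=\lfloor n/240\rfloor,\qquad m=5D,\qquad s=nD/40.$$
A program reads $L\le2^{n/20}$ independent uniform vectors from a subspace $U\subseteq\mathbb F_2^n$. Let $p(k)$ be its acceptance probability when $U$ is a uniform subspace of codimension $k$.

### D.1 One Pass Is Approximated by a Polynomial

**Lemma D.1.** For large $n$ and any deterministic one-pass program with at most $2^s$ states, there is a polynomial $R$ of degree at most $6D$ such that $|p(k)-R(2^k)|\le3\cdot2^{-2s}$ for $0\le k\le\kappa$.

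*Proof.* An *atom* is a triple $(E,G,j)$, where $E\subseteq G$ are subspaces and $j\ge0$ is an integer. Write $e=\dim E$, $w=\operatorname{codim}G$ and $h=w+j$. Define
$$\psi_{E,G,j}(U)=2^{nw}(|G|/|U|)^{e+j}\,\mathbf 1\{E\subseteq U\subseteq G\}.$$
With $z=2^k$, counting subspaces gives
$$\mathbb E_U\psi_{E,G,j}=(2^{-w}z)^j\prod_{i<w}\frac{2^n(z-2^i)}{2^n-2^i}\prod_{i<e}\frac{2^n-2^iz}{2^n-2^{w+i}}. \tag{4}$$
This is a polynomial in $z$ of degree $e+h$, and its value lies in $[0,z^h]$.

We approximate the probability of each state, as a function of $U$, by a signed sum of atoms with $e\le m$ and $h\le D$. Each term records a state, a sign, an atom and a nonnegative weight. We start with the atom $(0,\mathbb F_2^n,0)$, of weight one, at the initial state.

For each subspace $Z$ with $\dim Z\le m+1$, we track
$$\Phi(Z)=\sum_{\text{terms}}\text{weight}\cdot\Lambda^h\lambda^{\dim(E\cap Z)},\qquad \Lambda=2^{n/10},\quad\lambda=2^{3n/4}.$$
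Also put $\theta=2^{-n/2}$. Each sample is processed in three stages.

**Reading.** For $x\in G$,
$$\psi_{E,G,j}(U)\Pr[x\mid U]=\frac1{|G|}\begin{cases}\psi_{E+\langle x\rangle,G,j}(U),&x\notin E,\\ \psi_{E,G,j+1}(U),&x\in E.\end{cases}$$
The product vanishes for $x\notin G$. We send each new term to the state reached on input $x$.

The dimension of $E\cap Z$ increases by at most one, and only if $x\in E+Z$. Hence $\Phi(Z)$ grows by a factor of at most
$$1+\Lambda2^{m+D-n}+\lambda2^{2m+1+D-n}\le1+2^{-n/10}.$$

**Grouping.** Consider each class of terms with the same state, sign, $G$ and $j$. Repeatedly choose $E_0$ of largest dimension such that the terms with $E\supseteq E_0$ carry at least a fraction $\theta^{\dim E_0}$ of the class's remaining weight. If $\dim E_0=m+1$, discard the rest of the class. Otherwise remove these terms as one group.

Draw $E$ from a group in proportion to its weight, and put $\bar E=E/E_0$. By maximality, any $r$ independent vectors of $G/E_0$ all lie in $\bar E$ with probability at most $\theta^r$. For $y\in((G/E_0)^*)^r$, define
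$$g_r(y)=\sum_{x_1,\dots,x_r\text{ independent}}\Pr[x_1,\dots,x_r\in\bar E]\,(-1)^{\sum_iy_i(x_i)} .$$
Parseval's identity gives $\mathbb E_y\,g_r(y)^2\le(\theta2^{m+1})^r$.

For each subspace $W\subseteq(G/E_0)^*$, fix a basis $y^W$. Let $c_W=g_{\dim W}(y^W)$, and let $G_W\subseteq G$ be the preimage of the annihilator of $W$. Then $c_0=1$ and
$$\sum_{\dim W=r}|c_W|\le2^{nr}(\theta2^{m+1})^{r/2}.$$

Suppose $E_0\subseteq U\subseteq G$, and let $V$ be the annihilator of $U/E_0$. Character orthogonality gives
$$\sum_{X\in V\otimes\bar E}(-1)^{\operatorname{tr}X}=(|G|/|U|)^{\dim\bar E}\,\mathbf 1\{E\subseteq U\}.$$
Each $X$ is uniquely of the form $\sum_iy_i^W\otimes x_i$, with $W\subseteq V$ and independent $x_i\in\bar E$. Averaging over $E$ therefore yields
$$\mathbb E_E\,\psi_{E,G,j}=\sum_Wc_W\,2^{(\dim E_0+j-n)\dim W}\,\psi_{E_0,G_W,j}. \tag{5}$$
For all other $U$, both sides vanish.

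Replace each group using (5). Since $E_0\subseteq E$, the potential grows by a factor of at most
$$1+\sum_{r\ge1}\Big(\Lambda2^{m+D+1}\sqrt{\theta2^{m+1}}\Big)^r\le1+2^{-n/10}.$$

**Truncating.** Finally, discard all terms with $h>D$.

Throughout, $\Phi(Z)\le(1+2^{-n/10})^{2L}\le2$. For fixed $U$, the transitions are stochastic, so the final error is at most the total contribution of the discarded terms. By (4), a term contributes at most $2^{nh/20}$ times its weight, on average over $U$.

- Truncation costs at most $2L\,2^{-n(D+1)/20}\le2\cdot2^{-2s}$ in total.
- A discarded remainder of a class has weight at most $\theta^{-(m+1)}$ times the weight of its terms with $E=E_0$. It thus costs at most $(\theta\lambda)^{-(m+1)}\Phi(E_0)$. There are at most $2^{s+1+nD}(D+2)$ classes per step. The total cost is at most $4L(D+2)\,2^{s+nD-n(m+1)/4}\le2^{-2s}$.

Summing (4) over the retained terms at accepting states gives $R$. ∎

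### D.2 From One Pass to $K$ Passes

Fix the seed of a learner with success probability $u$, without decreasing $u$. View a labeled example as a vector in $\mathbb F_2^n$. Append $d$ further examples, read only in the last pass, and accept if they all agree with the learner's output. This takes one extra bit.

Then $p(0)=2^{-d}$. At least half of all hyperplanes are graphs of parities, so $p(1)\ge u/2$.

For each fixed sequence of end-of-pass states, a one-pass program can run all $K$ passes in parallel and verify their endpoints. Since $K(S+1)\le s$, acceptance is a sum of at most $2^s$ such programs, each with at most $2^s$ states. Lemma D.1 gives a polynomial $R$ of degree at most $6D$ with
$$|p(k)-R(2^k)|\le3\cdot2^{-s}\qquad(0\le k\le\kappa).$$
In particular, $|R(2^k)|\le2$ at these points.

Interpolate $R$ at $z_i=2^{\kappa-6D+i}$ for $0\le i\le6D$. On the complex disc $|z|\le z_0$, the absolute values of the Lagrange basis polynomials sum to at most
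$$\sum_i\prod_{j\ne i}\frac{1+2^{-j}}{|2^{i-j}-1|}\le\prod_{j\ge0}(1+2^{-j})\prod_{j\ge1}\frac1{1-2^{-j}}\sum_{i\ge0}\prod_{j=1}^i\frac1{2^j-1}<\infty .$$
So $|R|\le C$ on this disc. Cauchy's estimate gives $|R(2)-R(1)|\le C/z_0\le C2^{1-n/40}$. Consequently, for large $d$,
$$u\le2\big(2^{-d}+6\cdot2^{-s}+C2^{1-n/40}\big)\le2^{-d/50}.\qquad∎$$
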